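# FREE-STEERING MINIMIZATION WITH INFINITELY MANY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimization algorithms in $E^n$ are considered whose directions are taken, in arbitrary order, from the vectors with coordinates in a set $\Lambda$ of real numbers containing 0 and 1. Every coordinate vector is to be used infinitely often. It is shown that line minimization always converges to the minimum, in every dimension and for every strongly convex functional with a Lipschitz derivative, if and only if no fixed number of arithmetic operations turns $\Lambda$ into a dense set. The floating-point numbers of fixed base and precision, with unrestricted exponent, satisfy this condition, and so do certain uncountable sets. The powers of 2 and 3 together do not. When the condition is violated, each such functional of sufficiently many variables has a divergent iteration. If strong convexity is weakened to strict convexity with bounded level sets, or the Lipschitz condition to continuity, then in four or more variables convergence is guaranteed only for finite $\Lambda$.

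## INTRODUCTION

An iteration $u^{p+1}=u^p-t_pe^p$ for minimizing a functional $g$ is called free-steering when the order of the directions $e^p$ is left open. Any direction may be neglected for longer and longer periods, so long as a spanning set keeps recurring. Ostrowski [13] treated quadratic functionals and Schechter [16] non-quadratic ones, both with the coordinate directions. Elkin [3, Definition 2.5.1 and Theorem 2.5.1] extended the theory to uniformly pseudo-convex functionals, to general step-sizes, and to any set of directions that is *finite*. We ask how far finiteness is needed.

Some restriction is unavoidable. If the direction may turn slowly through a continuum, the iterates can travel around a level surface while hardly descending. It is less clear what happens with a set such as the vectors whose coordinates are floating-point numbers. These directions are infinite in number and make arbitrarily small angles with one another, and alternating between two close directions has the effect of a third which need not be in the set.

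For quadratic $g$ a minimization step is an orthogonal projection, and the closest earlier work concerns products of projections. Práger [14] and Amemiya and Ando [1] proved convergence in any order for finitely many subspaces of $E^n$, and Güntürk and Thao [7] showed that the trajectories have finite length. Kirchheim, Kopecká and Müller [8] bounded the squared displacement by the decrease of the squared norm, by studying curves with finitely many directions on which the norm is monotone. Our main inequality has the form of theirs, but it applies to infinite sets of directions and to non-quadratic functionals. The theorems known to us for infinite families, such as those of [4] and [15], restrict the order of the projections or the angles between the subspaces.

Chapter I introduces *thin* sets $\Lambda$ and derives their geometric properties. Chapter II proves the main inequality, and Chapter III applies it to specific step-sizes. Chapter IV contains the converse theorems.

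The results may be summarized as follows. Let $0,1\in\Lambda$, let the directions be proportional to vectors in $\Lambda^n$, let each step minimize $g$ on its line, and let every coordinate vector occur infinitely often.

1. If $\Lambda$ is thin and $g$ is strongly convex with a Lipschitz derivative, the iterates converge to the minimum in every order. Any stretch of steps containing all the coordinate vectors reduces $g-\min g$ by a fixed factor (Theorem 3.1.1 and Corollary 1).
2. If $\Lambda$ is not thin and $n\ge n_0(\Lambda)$, then *every* continuously differentiable strictly convex $g$ with bounded level sets has a divergent iteration (Theorem 4.2.1).
3. If $\Lambda$ is infinite and $n\ge4$, there is a divergent iteration for some continuously differentiable strongly convex $g$. There is also one for some infinitely differentiable strictly convex $g$ with bounded level sets and a Lipschitz derivative (Theorem 4.3.1).

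Thus, for direction sets of this form with all dimensions considered together, finiteness is the exact condition in Elkin's class of functionals, and thinness is the exact condition in the strongly convex Lipschitz class. We do not determine the least dimension in which a given $\Lambda$ fails.

# CHAPTER I

# THIN ALPHABETS

**1.1 Preliminaries.** We write $|u|$ and $u\cdot v$ for the norm and inner product of $E^n$, and identify $g'(u)$ with the gradient. Let $\mathcal G$ be the class of continuously differentiable, strictly convex functionals on $E^n$ with bounded level sets. For $0<c\le C$, let $\mathcal G(c,C)$ consist of those for which

$$(g'(u)-g'(v))\cdot(u-v)\ge c|u-v|^2, \tag{1.1.1}$$

$$|g'(u)-g'(v)|\le C|u-v|. \tag{1.1.2}$$

An *alphabet* is a set $\Lambda\subset\mathbb R$ containing 0 and 1. A *$\Lambda$-direction* is a unit vector which is a real multiple of a vector in $\Lambda^n$. In particular, the coordinate vectors are $\Lambda$-directions.

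**Definition 1.1.1.** Put $\Lambda_0=\Lambda$, and let $\Lambda_{j+1}$ consist of all sums, differences, products and quotients of two elements of $\Lambda_j$. The alphabet is *thin* if no $\Lambda_j$ is dense in $\mathbb R$.

The sets $\Lambda_j$ increase and their union is a field. Consequently any fixed arithmetic expression with rational constants maps arguments from $\Lambda_j$ into a single $\Lambda_{j'}$. We use this repeatedly.

**1.2 Examples.** Finite alphabets are thin. An alphabet containing all powers of 2 and of 3 is not, since the numbers $2^k/3^l$ are dense in $(0,\infty)$. Neither is one containing the factorials, since $\Lambda_1$ then contains the positive integers.

The next two examples have much stronger counterparts in model theory; see van den Dries [2] and Friedman, Kurdyka, Miller and Speissegger [6]. We give direct proofs of what is needed here.

**Lemma 1.2.1.** *If $\beta>1$ and $F$ is a finite set containing 0 and 1, then $\Lambda=\{f\beta^k:f\in F,\ k\in\mathbb Z\}$ is thin. This includes the floating-point numbers of any fixed base and precision.*

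*Proof:* Each $\Lambda_j$ consists of quotients of elements of a set $S$, formed by the sums of $m$ terms $f\beta^k$ with $f$ in a finite set containing 0.

The set $S$ is closed. Given a convergent sequence in $S$, pass to a subsequence on which the coefficients are constant and each difference of two exponents is constant or tends to $\pm\infty$. Group the terms whose exponents have constant differences, and discard groups with sum zero. If any remain, one dominates, and the sequence is $(1+o(1))\gamma\beta^{k_i}$ with $\gamma\ne0$. The limit is therefore zero or a value of that group, and lies in $S$.

Since $\beta S=S$, denominators may be taken in the compact set $\{s\in S:1\le|s|\le\beta\}$. The set of quotients is thus closed. It is also countable, so it is not dense. ∎

**Lemma 1.2.2.** *The uncountable alphabet consisting of 1 and all numbers $\sum_{i\in P}2^{-2^i}$, $P\subset\{0,1,\dots\}$, is thin.*

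*Proof:* Let $A_d$ be the set of non-negative integers with at most $d$ binary ones. Let $S(d,B)$ consist of the sums $\sum_{k\in A_d}c_k2^{-k}$ with integers $|c_k|\le B$. If $k=k_1+k_2$ with $k_1,k_2\in A_d$, there are fewer than $2d$ carries. Each binary one of $k_1$ therefore lies fewer than $2d$ places below a binary one of $k$, and the number of such representations is bounded in terms of $d$. It follows that every $\Lambda_j$ consists of quotients of elements of some $S=S(d,B)$.

Any $2^t$ consecutive integers include at most $(t+1)^d$ elements of $A_d$, as one sees from their residues modulo $2^t$. A number $2^is\in[-2,2]$, with $i\in\mathbb Z$ and $s\in S$, is thus determined to within $B2^{-2^t}$ by a bounded integer and by at most $(t+1)^d$ nonzero digits among $2^t$ places. There are $\exp O(t^{d+1})$ possibilities. Scaling denominators to have modulus in $[1,2]$, we can cover $\Lambda_j\cap[-1,1]$ by $\exp O(t^{d+1})$ closed intervals of length $O(2^{-2^t})$. Their total length tends to zero. ∎

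**1.3 Towers.** We now convert thinness into geometry. The next two lemmas develop an argument of Fornasiero, Hieronymi and Miller [5], credited there in part to Falconer: if a set omits an open cone of secant directions, it has a bi-Lipschitz projection.

**Lemma 1.3.1.** *If $\Lambda$ is thin, then for all $j,m$ there are $\xi\in\mathbb Q^m$ and $\alpha>0$ such that $|\xi\cdot e|\ge\alpha|e|$ for all $e\in\Lambda_j^m$.*

*Proof:* For $m=1$ take $\xi=1$. Suppose $\xi',\alpha'$ serve for $m-1$, and write $e=(e',e_m)$. The numbers $-\xi'\cdot e'/e_m$ with $e_m\neq0$ lie in a single $\Lambda_{j'}$, so some rational $\xi_m$ is at distance at least $\delta>0$ from all of them. For $\xi=(\xi',\xi_m)$ we have $\delta|e_m|\le|\xi\cdot e|$, and also

$$\alpha'|e'|\le|\xi'\cdot e'|\le(1+|\xi_m|/\delta)\,|\xi\cdot e|.$$

These two inequalities give the result. ∎

Call $X\subset\mathbb R$ *$K$-disconnected* if every finite sequence $x_0,\dots,x_m$ in $X$ satisfies $|x_m-x_0|\le K\max_i|x_{i+1}-x_i|$.

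**Lemma 1.3.2.** *If $\Lambda$ is thin, then for all $j,n$ there is a $K$ such that $\{e\cdot r:e\in\Lambda_j^n\}$ is $K$-disconnected for every $r\in E^n$.*

*Proof:* Given $e_0,\dots,e_m\in\Lambda_j^n$, put

$$f_i=e_i-e_0,\qquad \delta=\max_i|(f_{i+1}-f_i)\cdot r|,\qquad D=\max_i|f_i\cdot r|.$$

We may assume $D>\delta>0$. Among the $f_i$ choose a basis of their span whose parallelepiped has the greatest volume. The coefficients of each $f_i$ in this basis have modulus at most 1, and by Cramer's rule they are quotients of minors. Hence they lie in $Y=\Lambda_{j'}\cap[-1,1]$, where $j'$ depends only on $j$ and $n$.

Let $\epsilon=\delta/D$, and let $P$ be a maximal subset of $Y$ with mutual distances at least $\epsilon$. Take $\xi,\alpha$ from Lemma 1.3.1 for $\Lambda_{j'+1}^{2n}$. The numbers $\xi\cdot y$, $y\in P^{2n}$, lie in a fixed bounded interval and are at least $\alpha\epsilon$ apart. Thus $(\#P)^{2n}\le Q/\epsilon$, with $Q$ depending only on $\Lambda,j,n$.

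Rounding the coefficients to $P$, we find that every $f_i\cdot r$ is within $n\epsilon D=n\delta$ of a set of at most $(\#P)^n$ numbers. On the other hand, every point of some interval of length $D$ is within $\delta$ of one of the $f_i\cdot r$. Therefore

$$D\le2(n+1)\delta\,(QD/\delta)^{1/2},$$

that is, $D\le4(n+1)^2Q\delta$. ∎

**Definition 1.3.1.** Let $b_1,\dots,b_n$ be an orthonormal basis, $V_k=\operatorname{span}(b_1,\dots,b_k)$ and $V_0=\{0\}$. Non-empty sets $H_1,\dots,H_n$ form a *tower with constants $M,K$* if

(a) $H_k\subset b_k+V_{k-1}$, and $|h|\le M$ for $h\in H_k$;

(b) for $k\ge2$, the difference of any two elements of $H_k$ is a multiple of an element of $H_{k-1}$;

(c) $\{h\cdot r:h\in H_k\}$ is $K$-disconnected for every $k$ and every $r\in E^n$.

**Theorem 1.3.1.** *If $\Lambda$ is thin, then for every $n$ there is a tower such that each $\Lambda$-direction is a multiple of an element of $H_n$.*

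*Proof:* We work downwards from $V_n=E^n$ and $j_n=0$. Suppose that $V_k$ has a rational basis and that $D_k=(V_k\cap\Lambda_{j_k}^n)\setminus\{0\}$ is not empty. Let $\xi_k$ be the orthogonal projection on $V_k$ of the vector given by Lemma 1.3.1 for $\Lambda_{j_k}^n$. Then $\xi_k$ is rational and $|\xi_k\cdot e|\ge\alpha|e|$ on $D_k$. Put

$$b_k=\xi_k/|\xi_k|,\qquad V_{k-1}=V_k\cap\xi_k^\perp,\qquad H_k=\{e/(b_k\cdot e):e\in D_k\}.$$

Property (a) holds. The set $|\xi_k|^{-1}H_k$ lies in some $\Lambda_j^n$, so Lemma 1.3.2 gives (c). If $k\ge2$, choose $j_{k-1}>j$ so large that $D_{k-1}$ is not empty. The next stage then yields (b). ∎

# CHAPTER II

# THE VARIATION OF A FUNCTIONAL ALONG A POLYGON

**2.1 Basic Lemmas.** In this section we fix a tower whose sets $H_k$ are finite. All constants depend only on $n,M,K$, and not on the sizes of these sets. Put $H=\bigcup H_k$, let $\pi_k$ be the orthogonal projection on $V_k$, and define

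$$d_k(r)=\min_{h\in H_k}|h\cdot r|.$$

Each $d_k$ has Lipschitz constant $M$.

A vector $\tau$ is *$\lambda$-small at $a$* if $|h\cdot\tau|\le\lambda|h\cdot a|$ for all $h\in H$. A map $T:E^n\to E^n$ is *tangent to $h$* if it maps $h^\perp$ into itself. If such a map has Lipschitz constant $L$, then comparing $r$ with its projection on $h^\perp$ gives

$$|h\cdot T(r)|\le L|h\cdot r|. \tag{2.1.1}$$

The first lemma is a converse. It is an elementary case of the extension of Lipschitz vector fields that underlies Mostowski's stratifications [12].

**Lemma 2.1.1.** *There is a constant $B\ge1$ such that, whenever $\tau$ is $\lambda$-small at $a$, some map $T$ with Lipschitz constant $B\lambda$ is tangent to every $h\in H$ and satisfies $T(a)=\tau$.*

*Proof:* Suppose $U:E^n\to V_{k-1}$ has Lipschitz constant $B'\lambda$, is tangent to the elements of $H_1,\dots,H_{k-1}$, and satisfies $U(a)=\pi_{k-1}\tau$. For $k=1$ take $U=0$. We seek the next map in the form $U+\varphi b_k$, and prescribe

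$$\varphi(a)=b_k\cdot\tau,\qquad \varphi(r)=-h\cdot U(r)\quad\text{for } h\in H_k,\ r\in h^\perp .$$

Let $h,\tilde h\in H_k$, $r\in h^\perp$ and $s\in\tilde h^\perp$. Then $(h-\tilde h)\cdot s=h\cdot(s-r)$, so (b) and (2.1.1) give

$$|h\cdot U(r)-\tilde h\cdot U(s)|\le MB'\lambda|r-s|+B'\lambda|(h-\tilde h)\cdot s|\le2MB'\lambda|r-s|.$$

Since $h\cdot\tau=b_k\cdot\tau+h\cdot U(a)$, we also have

$$|b_k\cdot\tau+h\cdot U(r)|\le\lambda|h\cdot a|+MB'\lambda|r-a|\le M(1+B')\lambda|r-a|.$$

The prescribed values are therefore consistent and have Lipschitz constant $2M(1+B')\lambda$. A real Lipschitz function on a subset of $E^n$ extends to $E^n$ with the same constant [11]. This completes the induction step. ∎

**Lemma 2.1.2.** *There is a constant $A\ge1$ with the following property. Let $\Gamma$ be a connected set of diameter at most $2\rho$, let $a\in\Gamma$, and let $0<\sigma\le\rho$ and $0\le\lambda\le1/(2A)$. Suppose that for each $k$ either*

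$$\text{(i)}\ \ \rho\le\lambda d_k(a)\qquad\text{or}\qquad\text{(ii)}\ \ d_k\le\sigma\text{ on }\Gamma.$$

*Then for every $r\in\Gamma$ there is a $\tau$ which is $A\lambda$-small at $a$ and satisfies $|r-a-\tau|\le A\sigma$.*

*Proof:* We find constants $1=A_0\le\dots\le A_n=A$ such that each $r\in\Gamma$ has a $\tau\in V_k$ with

$$|\pi_k(r-a)-\tau|\le A_k\sigma,\qquad|h\cdot\tau|\le A_k\lambda|h\cdot a|\quad(h\in H_1\cup\dots\cup H_k).$$

The case $k=0$ is trivial. Assume the statement for $k-1$, write $A'=A_{k-1}$, and let $\tau'$ be the vector belonging to $r$. We shall add a multiple of $b_k$ to $\tau'$, which does not affect the inequalities for $H_1,\dots,H_{k-1}$.

In case (i), put $\tau=\tau'+(b_k\cdot(r-a))b_k$. The error is unchanged and $|\tau|\le(2+A')\rho$. Hence $|h\cdot\tau|\le M(2+A')\lambda|h\cdot a|$ for $h\in H_k$.

In case (ii), let $h_0\in H_k$ attain $d_k(a)$ and put $\tau=\tau'-(h_0\cdot\tau')b_k$, so that $h_0\cdot\tau=0$. By (b), for $h\in H_k$,

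$$|h\cdot\tau|=|(h-h_0)\cdot\tau'|\le A'\lambda|(h-h_0)\cdot a|\le2A'\lambda|h\cdot a|.$$

The error $w=\pi_k(r-a)-\tau$ satisfies $|\pi_{k-1}w|\le A'\sigma$ and

$$b_k\cdot w=h_0\cdot(r-a)-h_0\cdot\pi_{k-1}w.$$

Since $|h_0\cdot a|\le\sigma$, it remains to bound $|h_0\cdot r|$ by a constant times $\sigma$.

Let $f$ be a difference of two elements of $H_k$, and let $s\in\Gamma$. The induction hypothesis at $s$, together with (b) and $A'\lambda\le\frac12$, gives

$$|f\cdot s-f\cdot a|\le\tfrac12|f\cdot a|+2MA'\sigma. \tag{2.1.2}$$

As $\Gamma$ is connected, it contains points $a=s_0,s_1,\dots,s_m=r$ with $|s_{i+1}-s_i|\le\sigma/M$. For $i\ge1$ let $h_i$ attain $d_k(s_i)$. Then $|(h_{i+1}-h_i)\cdot s_i|\le3\sigma$, and (2.1.2) yields

$$|(h_{i+1}-h_i)\cdot a|\le(6+4MA')\sigma.$$

By (c), $|(h_m-h_0)\cdot a|\le K(6+4MA')\sigma$. Using (2.1.2) once more,

$$|h_0\cdot r|\le|h_m\cdot r|+|(h_m-h_0)\cdot r|\le\bigl(1+\tfrac32K(6+4MA')+2MA'\bigr)\sigma.$$

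In both cases $A_k$ can be chosen in terms of $A',M,K$ alone. ∎

**2.2 The Main Inequality.**

**Theorem 2.2.1.** *Let $\Lambda$ be thin. There is a constant $N$, depending only on $\Lambda$, $n$ and $C/c$, with the following property. If $g\in\mathcal G(c,C)$ and $P$ is a finite polygonal path from $u$ to $v$ whose edges have $\Lambda$-directions, then*

$$c|u-v|^2\le N\operatorname{var}_P g, \tag{2.2.1}$$

*where $\operatorname{var}_Pg$ is the total variation of $g$ along $P$.*

*Proof:* Dividing $g$ by $c$, we may take $c=1$ and $C=\kappa$. Take the tower of Theorem 1.3.1. Retain in $H_n$ only the vectors parallel to edges of $P$, and then in $H_{n-1},\dots,H_1$ only non-empty finite sets sufficient for (b). The constants $M,K$ are unchanged, and Section 2.1 applies.

Parametrize $P$ by arc length as $x(t)$, $t\in I=[0,\ell]$, where we may assume $\ell>0$. Put

$$r(t)=g'(x(t)),\qquad \operatorname{var}(J)=\int_J|r\cdot\dot x|\,dt,\qquad\rho_0=\operatorname{diam}r(I).$$

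Then $\operatorname{var}(I)=\operatorname{var}_Pg$. By (1.1.1), $\rho_0>0$ and $|u-v|\le\rho_0$.

*Subdivision.* An interval $J$ with $\operatorname{diam}r(J)\ge\rho$ can be divided into finitely many intervals whose images have diameters in $[\rho,2\rho]$. To do so, proceed from the left, cut whenever the diameter reaches $\rho$, and attach any remainder to the last piece. Starting from $I$ as generation 0, we obtain nested generations of closed intervals with

$$\rho_J\le\operatorname{diam}r(J)\le2\rho_J,\qquad\rho_J=2^{-i}\rho_0\ \text{ in generation } i.$$

Intervals of different generations are regarded as distinct. We write $J'\prec J$ if $J'$ is a proper descendant of $J$, and $a_J$ for the value of $r$ at the left end of $J$. Generation $i$ has at most $2^i\kappa\ell/\rho_0$ members, so $\sum_J\rho_J^2$ is finite. We shall bound this whole sum by a constant times $\operatorname{var}(I)$.

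Set

$$\eta=\frac1{16A\kappa^2},\qquad\theta=\min\Bigl\{\frac1{2nA},\ \frac1{256nB\kappa^2}\Bigr\},$$

and choose an integer $s$ with $2^{-s}(2M+1/\theta)\le\eta$. Define

$$F(J)=\Bigl\{k:\rho_J\le\theta\min_Jd_k(r)\Bigr\},\qquad\lambda_J=\sum_{k\in F(J)}\frac{\rho_J}{\min_Jd_k(r)}.$$

In passing to a child, $F(J)$ can only grow, and each existing term of $\lambda_J$ is at least halved. Every term is at most $\theta$. Hence $\lambda_J\le n\theta$, and along any line of descent

$$\sum\lambda_J\le2n\theta. \tag{2.2.2}$$

Say that $J$ is of the *first kind* if $d_k(r)\le\eta\rho_J$ throughout $J$ for all $k\notin F(J)$, and of the *second kind* otherwise.

*Intervals of the first kind.* Let $t_0$ be the left end of $J$. Choose $t_1\in J$ with $|r(t_1)-a_J|\ge\rho_J/2$, and put $\Delta=x(t_1)-x(t_0)$. By (1.1.1) and (1.1.2),

$$|\Delta|\le2\rho_J,\qquad(r(t_1)-a_J)\cdot\Delta\ge|\Delta|^2\ge\rho_J^2/(4\kappa^2).$$

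Lemma 2.1.2 applies with $\Gamma=r(J)$, $a=a_J$, $\rho=\rho_J$, $\lambda=\lambda_J$ and $\sigma=\eta\rho_J$. It gives a vector $\tau$, $A\lambda_J$-small at $a_J$, with

$$\tau\cdot\Delta\ge\frac{\rho_J^2}{4\kappa^2}-2A\eta\rho_J^2=\frac{\rho_J^2}{8\kappa^2}.$$

Lemma 2.1.1 extends $\tau$ to a tangent map $T$ with $T(a_J)=\tau$. Throughout this proof, including the definition of $\theta$, we let $B$ stand for $A$ times the constant of that lemma, so that $T$ has Lipschitz constant $B\lambda_J$. Since $\dot x$ is a multiple of an element of $H_n$, (2.1.1) gives

$$\Bigl|\int_{t_0}^{t_1}T(r)\cdot\dot x\,dt\Bigr|\le B\lambda_J\operatorname{var}(J).$$

We compare this integral with $\tau\cdot\Delta$ by successive refinement, as in Young's theory of Stieltjes integrals [17]. Write $\hat J'$ for the parent of $J'$. Apart from the countably many division points, each $t\in J$ satisfies

$$T(r(t))-\tau=\sum_{J'\prec J,\ t\in J'}\bigl(T(a_{J'})-T(a_{\hat J'})\bigr),$$

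and the series converges uniformly. The term for $J'$ has norm at most $4B\lambda_J\rho_{J'}$, while the increment of $x$ over $J'\cap[t_0,t_1]$ has norm at most $2\rho_{J'}$. Integrating against $\dot x$, we conclude that

$$\rho_J^2\le8B\kappa^2\lambda_J\Bigl(\operatorname{var}(J)+8\sum_{J'\prec J}\rho_{J'}^2\Bigr). \tag{2.2.3}$$

*Intervals of the second kind.* Here $d_k(r(t))>\eta\rho_J$ for some $t\in J$ and $k\notin F(J)$. Let $J^*$ be a descendant containing $t$, exactly $s$ generations later. Then

$$\min_{J^*}d_k(r)\ge\eta\rho_J-2M\rho_{J^*}\ge\rho_{J^*}/\theta.$$

Thus $F(J^*)$ is strictly larger than $F(J)$. The map $J\mapsto J^*$ is one-to-one, and $\rho_J^2=4^s\rho_{J^*}^2$.

*Summation.* Let $S_m$ be the sum of $\rho_J^2$ over all $J$ with $\#F(J)\ge m$. The intervals of the second kind contribute at most $4^sS_{m+1}$. For those of the first kind, add (2.2.3) and interchange the order of summation. Every descendant that occurs has $\#F(J')\ge m$, so by (2.2.2) their contribution is at most

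$$16nB\kappa^2\theta\,(\operatorname{var}(I)+8S_m)\le\tfrac1{16}\operatorname{var}(I)+\tfrac12S_m.$$

Since $S_m$ is finite,

$$S_m\le\tfrac18\operatorname{var}(I)+2\cdot4^sS_{m+1}.$$

Now $S_{n+1}=0$ and $|u-v|^2\le\rho_0^2\le S_0$, and (2.2.1) follows. ∎

The alphabet entered this proof only through its tower. The theorem therefore holds for any set of directions consisting of multiples of elements of the top set of a tower.

# CHAPTER III

# CONVERGENCE THEOREMS

**3.1 Free Steering with a Thin Alphabet.** In this chapter $\Lambda$ is thin, $g\in\mathcal G(c,C)$, and $u^{p+1}=u^p-t_pe^p$ with $\Lambda$-directions $e^p$. Following [3], we keep the choice of step-size separate from that of direction. We require that, for a fixed $\gamma>0$,

$$\operatorname{var}_{[u^p,u^{p+1}]}g\le\gamma\,\bigl(g(u^p)-g(u^{p+1})\bigr). \tag{3.1.1}$$

This holds with $\gamma=1$ whenever $g$ is non-increasing along the step, as it is for minimization with any amount of under-relaxation. It also follows from the sufficient decrease condition

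$$g(u^p)-g(u^{p+1})\ge\nu\,(g'(u^p)\cdot e^p)^2,\qquad\nu>0. \tag{3.1.2}$$

Indeed, the variation is then at most twice the excess of $g(u^p)$ over the least value of $g$ on the line. By (1.1.1) it is therefore at most $(g'(u^p)\cdot e^p)^2/c$, and we may take $\gamma=1/(\nu c)$.

By (1.1.2), the step $t_p=w_p\,g'(u^p)\cdot e^p/C$ decreases $g$ by at least $w_p(2-w_p)(g'(u^p)\cdot e^p)^2/(2C)$. Thus (3.1.2) holds for this step if $0<\epsilon\le w_p\le2-\epsilon$. By comparison, it holds for minimization with $\nu=1/(2C)$.

**Theorem 3.1.1.** *Let $\Lambda$ be thin, $g\in\mathcal G(c,C)$, and let the steps have $\Lambda$-directions and satisfy (3.1.1). Then*

$$c|u^q-u^p|^2\le\gamma N\bigl(g(u^p)-g(u^q)\bigr),\qquad p\le q, \tag{3.1.3}$$

*and $\{u^p\}$ converges. If also $g'(u^p)\cdot e^p\to0$, as is the case under (3.1.2), and the limit points of $\{e^p\}$ span $E^n$, then the limit is the minimum of $g$.*

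*Proof:* Apply Theorem 2.2.1 to the path $u^p,\dots,u^q$. The values $g(u^p)$ are non-increasing and bounded below, so (3.1.3) makes $\{u^p\}$ a Cauchy sequence. Under the further hypotheses, the gradient at the limit is orthogonal to every limit point of $\{e^p\}$, and so vanishes. ∎

For finitely many directions, the condition on the limit points is equivalent to Elkin's definition of a free-steering sequence.

**Corollary 1.** *Assume (3.1.2). There is a $\delta>0$, depending only on $\Lambda,n,c,C,\nu$, such that*

$$g(u^q)-\min g\le(1-\delta)\bigl(g(u^p)-\min g\bigr)$$

*whenever $e^p,\dots,e^{q-1}$ include all the coordinate vectors up to sign.*

*Proof:* Let $D=g(u^p)-g(u^q)$. For $p\le i<q$,

$$|g'(u^p)\cdot e^i|\le|g'(u^i)\cdot e^i|+C|u^i-u^p|\le(D/\nu)^{1/2}+C(\gamma ND/c)^{1/2}.$$

Hence $|g'(u^p)|^2$ is at most a constant times $D$. By (1.1.1), $g(u^p)-\min g\le|g'(u^p)|^2/(2c)$. ∎

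The factor does not depend on the number or the order of the intervening steps. For floating-point directions of a given base and precision, it does not depend on the range of the exponents.

**3.2 Block Methods.**

**Theorem 3.2.1.** *Let $\Lambda$ be thin and $g\in\mathcal G(c,C)$. Suppose $u^{p+1}$ minimizes $g$ on $u^p+W_p$, where each $W_p$ is spanned by $\Lambda$-directions. Then (3.1.3) holds with $\gamma=1$, and $\{u^p\}$ converges. The limit is the minimum if each coordinate vector belongs to infinitely many $W_p$.*

*Proof:* Cyclic minimization along a basis converges to the minimum for every functional in $\mathcal G$ [3, Theorem 4.1.1]. Apply it on $u^p+W_p$, with a basis of $\Lambda$-directions, and join a late iterate to $u^{p+1}$ by $n$ short coordinate segments. This gives a path from $u^p$ to $u^{p+1}$ whose variation is arbitrarily close to $g(u^p)-g(u^{p+1})$. Theorem 2.2.1 then yields (3.1.3). The last statement follows from $g'(u^{p+1})\perp W_p$. ∎

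# CHAPTER IV

# FAILURE OF FREE STEERING

**4.1 Accessible Subspaces.** In this chapter $g\in\mathcal G$, and a *step* means minimization along a $\Lambda$-direction.

**Definition 4.1.1.** Free steering *fails* for $\Lambda$ and $g$ if there is a sequence of steps which uses every coordinate vector infinitely often and for which $\inf_p g(u^p)>\min g$.

Such a sequence diverges, since $g'(u^{p+1})\cdot e^p=0$ would make any limit a critical point.

For a subspace $W$, let $m_W(u)$ be the minimum of $g$ on $u+W$. It is unique and the level sets are compact, so it depends continuously on $u$ and on $W$ of fixed dimension. Let $\mathcal R(u)$ be the closure of the set of points reached from $u$ in finitely many steps. By continuity of the steps, $v\in\mathcal R(u)$ implies $\mathcal R(v)\subset\mathcal R(u)$.

Call $W$ *accessible* if $m_W(u)\in\mathcal R(u)$ for every $u$. A subspace spanned by $\Lambda$-directions is accessible, by the convergence of cyclic minimization. A limit of accessible subspaces of the same dimension is accessible.

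The next lemma uses the device of slow rotation, familiar from the theory of projections [9], [10].

**Lemma 4.1.1.** *Suppose $\Pi$ is a two-dimensional subspace and $v^\perp$ is accessible for every unit vector $v\in\Pi$. Then free steering fails.*

*Proof:* Fix $\ell>\min g$. Let $O$ be the set of $u$ such that $g(m_{v^\perp}(u))>\ell$ for some unit $v\in\Pi$. This set is open, and it is not empty because the level sets are bounded. Moreover $g>\ell$ on $O$. It suffices to show that, for any $u\in O$ and any coordinate vector $e$, some finite sequence of steps ending with one along $e$ leads from $u$ back into $O$.

Let $x_0=m_{v^\perp}(u)$ with $g(x_0)>\ell$, and choose a unit $w\in\Pi$ orthogonal to $e$. Take unit vectors $v=v_0,v_1,\dots,v_m=w$ in $\Pi$ with $|v_{i+1}-v_i|\le\pi/m$, and put $x_{i+1}=m_{v_{i+1}^\perp}(x_i)$. These points lie in $\mathcal R(u)$ and in a fixed compact level set, on which $|g'|\le G$, say. Since $g'(x_i)$ is a multiple of $v_i$ and $x_i-x_{i+1}\perp v_{i+1}$,

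$$
\begin{aligned}
0\le g(x_i)-g(x_{i+1})&\le g'(x_i)\cdot(x_i-x_{i+1})\\
&=(g'(x_i)-g'(x_{i+1}))\cdot(x_i-x_{i+1})\le\frac{\pi G}m|x_i-x_{i+1}|.
\end{aligned}
$$

Strict monotonicity of $g'$ and compactness imply that $\max_i|x_i-x_{i+1}|\to0$ as $m\to\infty$. Summing over $i$, we get $g(x_m)\to g(x_0)$.

A limit point $y$ of the end points $x_m$ therefore lies in $\mathcal R(u)$, has $g(y)>\ell$, and has $g'(y)$ parallel to $w$. Thus $y=m_{w^\perp}(y)\in O$, and the step along $e$ fixes $y$. That step carries a neighborhood of $y$ into $O$, and the neighborhood is reached from $u$ in finitely many steps. ∎

**4.2 Alphabets Which Are Not Thin.** A *$\Lambda$-system* is a finite system of homogeneous linear equations with coefficients in $\Lambda$. If its solutions are the multiples of a vector $v\ne0$, then its rows span $v^\perp$, which is therefore accessible. We encode arithmetic in such systems, in the manner of von Staudt's constructions.

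**Lemma 4.2.1.** *For each $j$ there is an $m_j$ such that every $a\in\Lambda_j$ has a $\Lambda$-system in an input $x$, an output $y$ and $m_j$ further unknowns, whose solutions are the multiples of a single vector $(1,a,\zeta)$.*

*Proof:* For $a\in\Lambda$ use $ax+z=0$, $y+z=0$. Suppose systems for $a$ and $b$ are given, with separate auxiliary unknowns. Give them the same input, and call their outputs $y_1,y_2$. The additional equations $y_1+y_2+z=0$, $y+z=0$ produce $a+b$. The equations $y+y_2+z=0$, $y_1+z=0$ produce $a-b$.

Using instead the output of the first system as the input of the second produces $ab$. If $b\ne0$, interchanging the input and output of the second system beforehand produces $a/b$. The number of unknowns is made uniform by adding unknowns that are set equal to zero. ∎

**Theorem 4.2.1.** *If $\Lambda$ is not thin, there is an $n_0$ such that, for $n\ge n_0$, free steering fails for every $g\in\mathcal G$ on $E^n$.*

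*Proof:* Let $\Lambda_j$ be dense and put $n_0=m_j+6$. Since $\Lambda$ is infinite, there are $\alpha,\beta,\gamma\in\Lambda$ for which $\epsilon=(\beta-\alpha)/\gamma$ is nonzero and as small as we please. If $\Lambda$ is bounded, take $\gamma=1$; otherwise take $\alpha=0$ and $\beta=1$.

To the system for $a\in\Lambda_j$ adjoin four unknowns $s,s',t,t'$ and the equations

$$s+s'=0,\qquad t+t'=0,\qquad\alpha s+\beta s'+\gamma x=0,\qquad\alpha t+\beta t'+\gamma y=0.$$

Set any remaining unknowns of $E^n$ equal to zero. The equations give $x=\epsilon s$ and $y=\epsilon t$, so the solutions are the multiples of

$$(1,-1,a,-a,\epsilon,\epsilon a,\epsilon\zeta,0,\dots,0).$$

Letting $\epsilon\to0$ with $a$ fixed, we see that the hyperplane orthogonal to $(1,-1,a,-a,0,\dots,0)$ is accessible. Since $\Lambda_j$ is dense, a second passage to the limit shows that Lemma 4.1.1 applies to $\Pi=\{(s,-s,t,-t,0,\dots,0)\}$. ∎

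**Corollary 1.** *For an alphabet $\Lambda$ the following are equivalent:*

(a) *$\Lambda$ is thin;*

(b) *in no dimension does free steering fail for $g(u)=|u|^2$;*

(c) *for all $n,c,C$ and all $g\in\mathcal G(c,C)$, every sequence of steps converges.*

*Proof:* Theorem 3.1.1 gives (a)⇒(c), the remark after Definition 4.1.1 gives (c)⇒(b), and Theorem 4.2.1 gives (b)⇒(a). ∎

**4.3 Weaker Hypotheses on the Functional.** By compactness, a functional in $\mathcal G$ is uniformly pseudo-convex on each ball. Elkin's Theorems 2.5.1 and 3.2.3 therefore show that free steering never fails in $\mathcal G$ when $\Lambda$ is finite. We prove that an infinite alphabet can spare neither (1.1.1) nor (1.1.2).

**Theorem 4.3.1.** *Let $\Lambda$ be infinite and $n\ge4$. Then free steering fails*

(a) *for some $g\in\mathcal G$ satisfying (1.1.1);*

(b) *for some infinitely differentiable $g\in\mathcal G$ satisfying (1.1.2).*

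*Proof:* It is enough to take $n=4$, since squares of further variables may be added to $g$ and those variables kept at zero.

The $\Lambda$-directions of $E^2$ span infinitely many lines. Rotate the coordinates so that these lines accumulate at the first axis. Their nonzero slopes then form a set $\Sigma$ accumulating at 0. Do this in both factors of $E^4=E^2\times E^2$, call the new coordinates $(y_1,z_1)$ and $(y_2,z_2)$, and write points as $(y,z)$. For $\epsilon\in\Sigma$ the plane $Z_\epsilon=\{(y,\epsilon y):y\in E^2\}$ is spanned by $\Lambda$-directions. These planes and their limit $Z_0$ are accessible.

Choose orthonormal pairs $(f_j,v_j)$ in $E^2$, $j\ge2$, such that every unit vector is a limit point of $\{v_j\}$. We shall take

$$g(y,z)=\psi(y)+\tfrac12|z|^2,$$

where $\psi\in\mathcal G$ is even and, for suitable $\epsilon_j\in\Sigma$ tending to zero,

$$|\psi'(y)|\le j|\epsilon_j|\ \text{ and }\ |f_j\cdot\psi'(y)|\ge|\epsilon_j|/j\quad\text{imply}\quad|v_j\cdot y|\le|y|/j^3. \tag{4.3.1}$$

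*Property (4.3.1) implies failure.* Minimization over $Z_0$ takes any point $(y,z^0)$ to $(0,z^0)$. Fix $j\ge\max\{2,2|z^0|\}$. Minimization over $Z_{\epsilon_j}$ and then over $Z_0$ moves $(0,z)$ to $(0,z^+)$, where

$$z^+=z+w,\qquad w=\epsilon_jy,\qquad\psi'(y)=-\epsilon_jz^+.$$

Repeat this move, starting from $z^0$. As $g$ does not increase, $|z^+|\le|z^0|$, and $y$ stays in a bounded set independent of $j$.

Call a move *regular* if $|f_j\cdot z^+|\ge1/j$. For such a move (4.3.1) gives $|v_j\cdot w|\le|w|/j^3$, and hence $|f_j\cdot w|\ge|w|/2$. Moreover $w\cdot z^+=-y\cdot\psi'(y)<0$, while

$$|(f_j\cdot w)(f_j\cdot z^+)|\ge\frac{|w|}{2j}\ge|(v_j\cdot w)(v_j\cdot z^+)|.$$

So $f_j\cdot w$ and $f_j\cdot z^+$ have opposite signs, and the move decreases $|f_j\cdot z|$ by at least $|w|/2$. The initial regular moves therefore have total length at most $2|z^0|$. For fixed $j$ their lengths have a positive lower bound, because $|\psi'(y)|\ge|\epsilon_j|/j$ and $\psi'(0)=0$.

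There is consequently a first move which is not regular. It has length $O(|\epsilon_j|)$, and its end point $z$ satisfies

$$|f_j\cdot z|<1/j,\qquad|v_j\cdot(z-z^0)|\le2|z^0|/j^3+O(|\epsilon_j|).$$

Given a unit vector $v$, let $j\to\infty$ along a subsequence with $v_j\to v$. We obtain $(0,(v\cdot z^0)v)\in\mathcal R(0,z^0)$. Thus $(0,v)^\perp$ is accessible, and Lemma 4.1.1 applies.

*Construction for (a).* Let

$$\psi(y)=\tfrac12|y|^2+\sum_{j\ge2}a_j\bigl(\delta_j^2+(v_j\cdot y)^2\bigr)^{1/2}.$$

Choose $a_j,\delta_j\in(0,1]$ and $\epsilon_j\in\Sigma$ in the order $a_2,\delta_2,\epsilon_2,a_3,\dots$. With $L_j=1+\sum_{i<j}a_i/\delta_i$, make them so small that

$$\sqrt2\,(2j^2+2)L_j\delta_j\le a_j/j^3,\qquad j|\epsilon_j|\le\delta_j,$$

and

$$\sum_{i>j}a_i\le|\epsilon_j|/(2j). \tag{4.3.2}$$

The differentiated series converges uniformly. Hence $\psi\in\mathcal G$, and (1.1.1) holds with $c=1$.

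Suppose $y$ satisfies the hypotheses of (4.3.1), and put $t=v_j\cdot y$. The quadratic term and the terms with $i<j$ contribute at most $L_j|y|$ to the gradient, and the $j$th term contributes a multiple of $v_j$. The $f_j$ component and (4.3.2) therefore give $|\epsilon_j|\le2jL_j|y|$. Also $|t|\le|y|\le|\psi'(y)|\le\delta_j$. The $v_j$ component now gives

$$\frac{a_j|t|}{\sqrt2\,\delta_j}\le j|\epsilon_j|+L_j|y|+\frac{|\epsilon_j|}{2j}\le(2j^2+2)L_j|y|,$$

and so $|t|\le|y|/j^3$.

*Construction for (b).* Let $\phi$ be the infinitely differentiable even function which vanishes on $[-1,1]$ and satisfies $\phi''(t)=\exp\bigl(-t^2-1/(t^2-1)\bigr)$ for $|t|>1$. Its derivatives of positive order are bounded, and $|\phi'|\le1$. Put $\delta_1=1$, $\delta_j=\delta_{j-1}/(2j^3)$, and

$$\psi(y)=\sum_{j\ge2}a_j\delta_j\,\phi(v_j\cdot y/\delta_j).$$

Choose $a_2,\epsilon_2,a_3,\dots$ in turn so that (4.3.2) holds and

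$$0<a_j\le2^{-j}\delta_j^{\,j},\qquad j^4|\epsilon_j|\le a_j\phi'(2).$$

Then $\psi$ is infinitely differentiable and $\psi''$ is bounded. If $y\ne0$, there are two non-parallel $v_j$ with $|v_j\cdot y|>\delta_j$, so $\psi''(y)$ is positive definite. Thus $\psi$ is strictly convex with its minimum at 0, and $\psi\in\mathcal G$.

Suppose $y$ satisfies the hypotheses of (4.3.1). If $|y|\le\delta_{j-1}$, the terms with $i<j$ would have zero gradient at $y$, and (4.3.2) would give $|f_j\cdot\psi'(y)|\le|\epsilon_j|/(2j)$. Hence $|y|>\delta_{j-1}$. If now $|v_j\cdot y|>|y|/j^3$, then $|v_j\cdot y|>2\delta_j$. Every term of $y\cdot\psi'(y)$ is non-negative, so

$$|y|\,|\psi'(y)|\ge a_j\phi'(2)\,|v_j\cdot y|>j|\epsilon_j|\,|y|,$$

contrary to hypothesis. This proves (4.3.1) and the theorem. ∎

## REFERENCES

1. I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged) 26 (1965), 239–244.
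2. L. van den Dries, *The field of reals with a predicate for the powers of two*, Manuscripta Math. 54 (1985), 187–195.
3. R. M. Elkin, *Convergence theorems for Gauss-Seidel and other minimization algorithms*, Technical Report 68-59, Computer Science Center, University of Maryland, 1968.
4. R. Eskandari and M. S. Moslehian, *Convergence of random products of countably infinitely many projections*, arXiv:2405.04848.
5. A. Fornasiero, P. Hieronymi and C. Miller, *A dichotomy for expansions of the real field*, Proc. Amer. Math. Soc. 141 (2013), 697–698.
6. H. Friedman, K. Kurdyka, C. Miller and P. Speissegger, *Expansions of the real field by open sets: definability versus interpretability*, J. Symbolic Logic 75 (2010), 1311–1325.
7. C. S. Güntürk and N. T. Thao, *Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements*, Pure Appl. Funct. Anal. 8 (2023), 519–532.
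8. B. Kirchheim, E. Kopecká and S. Müller, *Monotone curves*, Math. Ann. 351 (2011), 81–93.
9. E. Kopecká and V. Müller, *A product of three projections*, Studia Math. 223 (2014), 175–186.
10. E. Kopecká and A. Paszkiewicz, *Strange products of projections*, arXiv:1508.05029.
11. E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934), 837–842.
12. T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math. 243 (1985).
13. A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. e Appl. (5) 14 (1954), 140–163.
14. M. Práger, *On a principle of convergence in Hilbert space* (in Russian), Czechoslovak Math. J. 10 (1960), 271–282.
15. E. Pustylnik, S. Reich and A. J. Zaslavski, *Convergence of non-periodic infinite products of orthogonal projections and nonexpansive operators in Hilbert space*, J. Approx. Theory 164 (2012), 611–624.
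16. S. Schechter, *Iteration methods for nonlinear problems*, Trans. Amer. Math. Soc. 104 (1962), 179–189.
17. L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. 67 (1936), 251–282.
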